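# How Slowly Can the Greedy Algorithm Succeed? Tight Bounds for Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slivkins, Xu and Zuo (2025) showed that the greedy algorithm succeeds on a finite reward structure exactly when the instance is *self-identifiable*. We determine how far their bounds for bandits and contextual bandits can be improved. With $K$ arms and function-gap $\Gamma$, the worst-case regret over an infinite horizon is $\Theta(K^2\Gamma^{-2}\log\log(1/\Gamma))$. For infinite action sets, the mechanism behind the extra factor $K$ changes the exponent of the horizon $T$. Over Lipschitz structures on $[0,1]^d$ with a known optimal value, all of which are self-identifiable, the worst-case regret is $\Theta(T^{7/9})$ for $d=1$ and $\widetilde\Theta(T^{1-1/(d^2+d+2)})$ for $d\ge2$. This is polynomially worse than uniform exploration in every dimension. Finally, when self-identifiability fails, the smallest possible failure probability is $\exp(-\Theta(1/\Gamma+K\log(1/\Gamma)))$.

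## 1 Introduction

The greedy algorithm (Greedy) fits a reward function to its data by least squares and plays the best arm of the fit. It describes systems built without an exploration component, as well as populations of myopic users who share their observations.

Slivkins, Xu and Zuo (2025), henceforth SXZ, settled when Greedy works on a finite reward structure. It fails with positive probability if there is a *decoy*: a wrong model that recommends a suboptimal arm and predicts that arm's reward correctly. Otherwise the instance is *self-identifiable*, and regret is at most logarithmic. They also showed that self-identifiable instances are easy. Any *information-aware* algorithm, meaning one that drops an arm once the arm's own samples identify it as suboptimal, solves them.

This leaves the sizes of both effects open. SXZ note that their constants seem hard to optimize for arbitrary structures, and they list infinite action sets as an open direction. We ask: *how long can Greedy take to succeed, and how rarely can it fail?*

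**Our Contributions.** We give matching upper and lower bounds for both questions. In the table, $X$ is the number of contexts, $p_x$ is the probability of context $x$, and $p_0=\min_xp_x$.

| Worst case | Bound in SXZ | Tight answer |
|---|---|---|
| Regret, bandits | $O(K^2\Gamma^{-2}\log T)$ | $\Theta(K^2\Gamma^{-2}\log\log\frac1\Gamma)$ |
| Regret, contextual bandits | $O(X^2K^2\Gamma^{-2}p_0^{-1}\log T)$ | $\Theta(XK^2\Gamma^{-2}\log\log\frac1\Gamma\cdot\sum_xp_x^{-1})$ |
| Regret, Lipschitz with known value, $d=1$ | none | $\Theta(T^{7/9})$ |
| Same, $d\ge2$ | none | $\widetilde\Theta(T^{1-1/(d^2+d+2)})$ |
| Failure probability, bandits | at least $e^{-O(K/\Gamma^2)}$ | $e^{-\Theta(1/\Gamma+K\log(1/\Gamma))}$ |

For finite structures (Section 3), the horizon can be removed from the regret bounds of SXZ, but none of their polynomial factors can. In particular, Greedy can be slower than *every* information-aware algorithm by a factor $\widetilde\Omega(K)$.

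For infinite action sets (Section 4), the loss is polynomial in the horizon. Standard Lipschitz bandit algorithms have regret $T^{1-\Theta(1/d)}$, whereas Greedy can have regret $T^{1-\Theta(1/d^2)}$. A single fixed instance attains the exact exponent along a sequence of horizons.

For instances with a decoy (Section 5), failure is always exponentially more likely than the previous bound indicates. This result also covers contextual bandits.

**Discussion.** Our regret lower bounds share one mechanism. Least squares pools its errors across arms. A wrong model can therefore pay for a clear error on the arm it recommends by fitting noise on other arms. The same fitted noise can pay for many wrong recommendations. Moreover, a suitable structure makes Greedy itself collect the data that is easiest to overfit.

The lower bounds use structures built for this purpose, and particular structures may behave better. We have not optimized absolute constants; those in Theorem 1(b) are very poor.

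**Related Work.** The closest work is SXZ, whose model and definitions we use. Borkar and Varaiya (1979) identified the obstruction behind decoys in adaptive control. Mersereau et al. (2009) analyze a greedy policy for a one-parameter structure. Karajgikar et al. (2026) characterize when greedy maximum likelihood has bounded regret in partial monitoring with deterministic feedback. Banihashem et al. (2023) bound failure probabilities for unstructured bandits. We know of no earlier tight bounds for Greedy over self-identifiable structures.

Other algorithms achieve bounded regret under structural assumptions (Bubeck et al., 2013; Lattimore and Munos, 2014). An iterated logarithm of the inverse gap appears in an upper bound of Bubeck et al., and as the cost of testing with an unknown gap (Farrell, 1964; Jamieson et al., 2014).

The Lipschitz upper bound combines the counting argument of Russo and Van Roy (2013) with offset chaining (Rakhlin and Sridharan, 2014). For $d\ge3$ these tools alone give a weaker exponent. We close the gap by showing that Greedy obeys a form of the classical "stay on a winner" rule (Robbins, 1952).

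Our lower bounds exploit the negative bias of adaptively stopped sample means (Nie et al., 2018). Least squares is known to be suboptimal for regression over very large classes (Birgé and Massart, 1993). Our separation already holds for $d=1$, where it attains the usual regression rate.

## 2 Preliminaries

In round $t$, a context $x_t$ is drawn independently from a distribution $(p_x)$ with full support on a set $\mathcal X$ of size $X$. The algorithm picks an arm $a_t\in\mathcal A$ and observes $r_t=f^*(x_t,a_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. It knows a class $\mathcal F\ni f^*$ of functions $\mathcal X\times\mathcal A\to[0,1]$. Each $f\in\mathcal F$ has a unique best arm $\pi_f(x)$ in each context. Outside Section 4, $\mathcal F$ is finite and $\mathcal A=[K]$. When $X=1$ we omit the context.

**The greedy algorithm** starts with $T_0$ warm-up rounds on context-arm pairs fixed in advance. The *standard warm-up* samples each pair once. In each round $t>T_0$, before seeing $x_t$, Greedy selects
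$$f_t\in\arg\min_{f\in\mathcal F}\sum_{s<t}(f(x_s,a_s)-r_s)^2,$$
and then plays $\pi_{f_t}(x_t)$. Ties may be broken by any rule, possibly randomized, that does not see the future. For finite $\mathcal F$ and the standard warm-up, there are almost surely no ties. Regret is
$$R(T)=\sum_{T_0<t\le T}\big(\max_af^*(x_t,a)-f^*(x_t,a_t)\big).$$
Counting the warm-up would add at most $T_0$.

**Definition (SXZ).** A function $f\in\mathcal F$ is a *decoy* for $f^*$ if $\pi_f\ne\pi_{f^*}$ and $f(x,\pi_f(x))=f^*(x,\pi_f(x))$ for all $x$. The instance $(f^*,\mathcal F)$ is *self-identifiable* if there is no decoy. The *function-gap* of $f$ is the smallest nonzero value of $|f'(x,a)-f(x,a)|$ over all $f'\in\mathcal F$ and all pairs $(x,a)$.

**Notation.** The *gain* $G_t(f)$ is the loss of $f^*$ minus the loss of $f$ before round $t$. Greedy maximizes the gain, so $G_t(f_t)\ge0$.

We draw the noise of each pair $z=(x,a)$ in advance, as an independent *tape* with partial sums $S^z_n$. If $z$ has $N_t(z)$ samples before round $t$, then
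$$G_t(f)=\sum_zg^z_{N_t(z)}\big(f(z)-f^*(z)\big),\qquad g^z_n(y):=2yS_n^z-ny^2.$$
We drop indices when they are clear. Ville's inequality states that, for any predictable sequence $(u_s)$,
$$\Pr\Big[\exists t:\ \sum_{s<t}(u_s\xi_s-u_s^2/2)\ge v\Big]\le e^{-v}.\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** Suppose $f$ differs from $f^*$ by $\delta\neq0$ at a pair $z=(x,\pi_f(x))$. The expected number of rounds with $f_t=f$ is at most $(1+8/\delta^2)/p_x$.

*Proof.* Let $u_s=(f-f^*)(x_s,a_s)$ and $W=\sup_t\big(G_t(f)+\frac12\sum_{s<t}u_s^2\big)$. Applying (1) to $u_s/2$ gives $\mathbb EW\le4$. If $f_t=f$, then $N_t(z)\le2W/\delta^2$. So at most $1+2W/\delta^2$ rounds have both $f_t=f$ and $x_t=x$. The claim follows because $x_t$ is independent of $f_t$. ∎

## 3 Tight regret for finite structures

For $\Gamma\in(0,1/10]$, write
$$\Lambda=\ln\ln\frac1\Gamma,\qquad \Phi=\frac{XK^2\Lambda}{\Gamma^2}\sum_x\frac1{p_x}.$$

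**Theorem 1.** There are absolute constants $c,C$ such that the following holds for every context distribution and every $\Gamma\le1/10$.

**(a)** If the instance is self-identifiable and $f^*$ has function-gap at least $\Gamma$, then $\mathbb E[R(\infty)]\le C\Phi$ for any warm-up.

**(b)** For every $K\ge6$, there is a finite class in which every function is self-identifiable, and some $f^*$ with function-gap $\Gamma$ has $\mathbb E[R(\infty)]\ge c\Phi$ under the standard warm-up. If $X=1$, then with probability at least $c$, Greedy avoids the best arm for the first $c\Phi$ rounds after the warm-up.

**Discussion.** For uniform contexts, $\sum_x1/p_x=X/p_0$. Thus the bounds of SXZ become tight once $\log T$ is replaced by $\log\log(1/\Gamma)$.

For $X=1$, their analysis gives regret $\widetilde O(K/\Gamma^2)$ for every information-aware algorithm. Part (b) separates Greedy from all these algorithms at a horizon polynomial in $K/\Gamma$. It also shows that correct knowledge can hurt: enlarging the class in (b) lowers the regret by a factor of order $K$ (see the remark in Appendix A).

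**Proof Sketch for Theorem 1(a).** A function that deviates from $f^*$ on a pair does so at one of $O(\log(1/\Gamma))$ scales. By a union bound over scales, a pair offers only $O(\Lambda)$ expected gain over all time. The total gain $O(XK\Lambda)$ can sustain an error of size $\Gamma$ for $O(XK\Lambda/\Gamma^2)$ samples.

**Proof Sketch for Theorem 1(b).** Let $X=1$ and split the arms into *reservoirs* and *sinks*. Each wrong function overestimates one sink by $\Gamma$ and may fit the noise on all reservoirs. One sample per reservoir supplies gain $\Omega(K)$, so each sink is sampled $\Omega(K/\Gamma^2)$ times.

To get the factor $\Lambda$, Greedy must sample each reservoir until its noise reaches an iterated-logarithm extreme, and then stop. We force this by making the functions that stop sampling a reservoir pay a penalty of order $\Lambda$ on an auxiliary arm. The functions that recommend sinks collect the resulting gain without paying the penalty. Full proofs are in Appendix A.

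## 4 Tight regret for infinite action sets

Let $X=1$ and $\mathcal A=[0,1]^d$ with the $\ell_\infty$ metric. A *known-value class* is a set of 1-Lipschitz functions $f:\mathcal A\to[0,1]$, each with $\max f=1$ and a unique maximizer. We assume that the least-squares minimum is attained, as it is for compact classes.

Every such instance is self-identifiable in a strong sense: if $f$ recommends an arm that is suboptimal by $\Delta$, then $f$ overestimates that arm by exactly $\Delta$. Define
$$\rho_1=\frac79,\qquad \rho_d=1-\frac1{d^2+d+2}\quad(d\ge2).$$

**Theorem 2.** Fix $d\ge1$. The following holds with constants depending only on $d$.

**(a)** For every known-value instance, every warm-up and every $T\ge2$, we have $\mathbb E[R(T)]\le C(T_0+T^{\rho_d})\sqrt{\ln T}$. For $d=1$, we have $\mathbb E[R(T)]\le CT^{7/9}$.

**(b)** For every large $T$, there is a finite known-value instance, with one warm-up sample, on which $\mathbb E[R(T)]\ge cT^{\rho_d}/\ln T$. For $d=1$, the bound is $cT^{7/9}$.

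**(c)** There is a single compact known-value instance, with one warm-up sample, on which $\mathbb E[R(T)]\ge T^{\rho_d}/\ln^2T$ for infinitely many $T$.

The lower bounds hold for every tie-breaking rule.

**Discussion.** Algorithms that ignore $\mathcal F$ achieve regret $\widetilde O(T^{(d+1)/(d+2)})$ (Kleinberg, 2004; Kleinberg et al., 2008). Even sampling a grid uniformly and then committing gives $\widetilde O(T^{(d+2)/(d+3)})$. The exponents compare as follows.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lipschitz bandit algorithms | 2/3 | 3/4 | 4/5 | 5/6 |
| Uniform exploration | 3/4 | 4/5 | 5/6 | 6/7 |
| Greedy | 7/9 | 7/8 | 13/14 | 21/22 |

**Proof Sketch for Theorem 2(a).** If overfitting can supply gain $\beta$, then regret is $O(T(\beta/T)^{1/(d+2)})$. Bounding $\beta$ by chaining alone gives the exponent $1-1/(d^2+2d)$ for $d\ge2$. However, Greedy keeps an arm for as long as its current run of rewards averages above 1. This bounds the gain available at fine scales in terms of the regret itself. Solving the resulting inequality gives $\rho_d$.

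**Proof Sketch for Theorem 2(b,c).** For $d=1$, we use order $T^{1/3}$ nearly optimal reservoirs and order $T^{2/9}$ sinks.

For $d\ge2$, every arm plays both roles. Take order $\varepsilon^{-d}$ blocks of $\varepsilon$-suboptimal arms, each block a grid of mesh $h$. A run of low rewards in a block counts against that block with weight $\varepsilon$. It also creates gain, with weight $h$, for the functions recommending any *other* block. Once $h\varepsilon^{-d}\gg\varepsilon$, sampling creates gain faster than it removes it. This lasts until each grid point has about $\varepsilon^{-2}$ samples, which takes about $h^{-d}\varepsilon^{-2}\approx\varepsilon^{-(d^2+d+2)}$ rounds. Part (c) places a sequence of these constructions in shrinking cubes. Full proofs are in Appendix B.

## 5 Tight probability of failure

Write $\Psi=X\big(1/\Gamma+K\ln(1/\Gamma)\big)$.

**Theorem 3.** There are absolute constants $c,C,\Gamma_0>0$ such that the following holds under the standard warm-up, for every context distribution and every $\Gamma\le\Gamma_0$.

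**(a)** If $f^*$ has a decoy with function-gap at least $\Gamma$, then with probability at least $e^{-C\Psi}$, Greedy selects this decoy in every round after the warm-up.

**(b)** For every $K\ge6$, there is an instance with a decoy of function-gap $\Gamma$ on which Greedy selects suboptimal policies infinitely often with probability at most $e^{-c\Psi}$.

Part (b) covers every way of failing, including getting stuck late. In particular, it gives $\limsup_T\mathbb E[R(T)]/T\le e^{-c\Psi}$.

**Proof Sketch.** Part (a) uses the two events of SXZ, with a sharp estimate of the probability that a random walk stays in a narrow cone. For (b), we surround the decoy with functions that make similar events necessary for failure. Full proofs are in Appendix C.

## 6 Conclusions

Self-identifiability guarantees that Greedy succeeds, but the time it takes depends on how much noise the structure lets wrong models fit. We have determined the worst case up to constants for finite structures, and up to logarithmic factors for known-value Lipschitz structures.

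Three questions remain. Our finite lower bounds need $K\ge6$, and the rates may differ for very few arms. We have not treated the arbitrary-feedback model of SXZ. It would also be useful to characterize the structures on which Greedy matches the best algorithm.

# Appendices

## A Finite structures: Proof of Theorem 1

### A.1 Upper bound: Proof of Theorem 1(a)

For each pair $z$, define
$$W_z=\sup_{n\ge0}\ \sup_{\Gamma\le|y|\le1}\big(2yS_n^z-ny^2/2\big)\ge0,\qquad W=\sum_zW_z.$$

**Lemma 2.** $\mathbb E[W_z^2]\le C\Lambda^2$.

*Proof.* Let $J=\lceil\log_2(1/\Gamma)\rceil$. Given $y$, choose $u\in\{\pm2^{-j}:1\le j\le J\}$ with the same sign and $|u|\le|y|\le2|u|$. If $2yS_n-ny^2/2$ is positive, it is at most
$$4uS_n-nu^2/2=16\big((u/4)S_n-n(u/4)^2/2\big).$$
By (1), $\Pr[W_z>16v]\le2Je^{-v}$. Integrating this tail proves the claim. ∎

Suppose $f_t$ has a suboptimal policy. By self-identifiability, it differs from $f^*$ by at least $\Gamma$ at some pair $z=(x,\pi_{f_t}(x))$. Call the first such pair the *witness* of round $t$. Then
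$$0\le G_t(f_t)\le W-N_t(z)\Gamma^2/2.$$
Hence at most $1+2W/\Gamma^2$ rounds have witness $z$ and context $x$.

The witness is independent of $x_t$, so the expected number of rounds with witness $z$ is at most $(1+2\mathbb EW/\Gamma^2)/p_x$. Lemma 2 gives $\mathbb EW\le CXK\Lambda$. Summing over $z$ completes the proof. ∎

### A.2 Lower bound: Proof of Theorem 1(b)

**The instance.** In each context, arm 1 has true mean $0.6$. Arm 2, the *default*, has value $1/2+\Gamma/2$ under every function in the class. All other arms have true mean $1/2$.

From these other arms, form $q=\lfloor(K-2)/4\rfloor$ disjoint *gadgets* per context. Each gadget consists of a *seed*, a *clock* and a *reservoir*. The remaining arms, at least $q$ per context, are *sinks*.

Let $k=\lfloor\sqrt\Lambda/10\rfloor$ and $\mathcal Y=\Gamma\mathbb Z\cap[-1/2,0]$. A *state* of a gadget lists the deviations from $1/2$ on its seed, clock and reservoir. We use three sets of states.

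- *Active states:* "wind" $=(-\frac12,\Gamma,0)$ and "charge" $=(-\frac14,0,\Gamma)$.
- *Passive states:* $(0,0,0)$ and $(-\frac14,-k\Gamma,y)$ for $y\in\mathcal Y$.
- *Free states:* $\{0,-\frac14,-\frac12\}\times\{0,-k\Gamma\}\times\mathcal Y$. These include the passive states.

Besides $f^*$, the class contains every function that takes values in $\{0,1/2\}$ on arm 1 and has one of the following types.

- *Type I:* exactly one of the $Xq$ gadgets is active, the others are passive, and all sinks have value $1/2$.
- *Type II:* all gadgets are free, exactly one sink in one context has value $1/2+\Gamma$, and all other sinks have value $1/2$.

Each function $f\ne f^*$ raises exactly one pair to $1/2+\Gamma$. Its policy plays that arm in that context and the default elsewhere, which costs at least $0.05$ in every round.

Any function that agrees with $f$ along $\pi_f$ raises the same pair, so it has the same policy. Only $f^*$ agrees with $f^*$ on arm 1. Thus every function in the class is self-identifiable. The function-gap of $f^*$ is $\Gamma$.

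**One gadget.** Given a gadget's samples, let $A$, $P$ and $F$ be the largest gains of an active, a passive and a free state. Then $F\ge P\ge0$. Call the gadget *live* if $A>P$.

Its *isolated run* starts with one sample per arm. While the gadget is live, the run samples the arm raised by the best active state. It stops almost surely, because $g_n(\Gamma)\to-\infty$ on each tape. Let $L$ be the value of $F-P$ when it stops.

**Lemma 3.** $\Pr[L\ge\max(1,c\Lambda)]\ge c$ for an absolute constant $c>0$.

*Proof.* Write the seed's only noise value as $-\zeta$. The deviations $-\frac12$ and $-\frac14$ on the seed gain $\alpha_1=\zeta-\frac14$ and $\alpha_2=\frac\zeta2-\frac1{16}$. The event
$$E_1=\{14\le\alpha_1-\alpha_2\le15\}$$
has constant probability and implies $\alpha_2\ge14$.

On $E_1$, changing the seed coordinate of any passive state to $-\frac12$ gains at least 14, so $L\ge14$. This proves the lemma when $\Lambda$ is at most any given absolute constant. We may therefore assume that $\Gamma$ is sufficiently small, and in particular that $k\ge17$.

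On the clock's tape, write $u=n\Gamma^2$. Let $E_2$ be the event that, for all $n$,
$$|2\Gamma S_n|\le u/2+8\qquad\text{and}\qquad g_n(-k\Gamma)\le4.$$
Applying (1) to the constants $\pm\Gamma/2$ and $-k\Gamma$ gives $\Pr[E_2]\ge1-3e^{-2}>1/2$.

On the reservoir's tape, write $Q_m=\max_{y\in\mathcal Y}g_m(y)$. Let $E_3$ be the event that

- $S_1\ge0$, so that $Q_1=0$;
- $|g_m(\Gamma)|\le1$ for all $m\le1/\Gamma$;
- $Q_{m^*}\ge\Lambda$ for some $m^*\le1/\Gamma$.

As $\Gamma\to0$, the second condition holds with probability $1-o(1)$ by Kolmogorov's inequality. For the third, we use the theorem of Darling and Erdős (1956), which implies
$$\frac{\max_{m\le N}(-S_m/\sqrt m)}{\sqrt{2\ln\ln N}}\to1\quad\text{in probability.}$$
So with probability $1-o(1)$, some $m\le1/\Gamma$ has $S_m<0$ and $S_m^2/m\ge\Lambda+1$. Almost surely, only finitely many $m$ have $|S_m|>m/2$. Since $\Lambda\to\infty$, with probability $1-o(1)$ our $m$ is not among them. Rounding $S_m/m$ to $\mathcal Y$ then gives $Q_m\ge S_m^2/m-m\Gamma^2\ge\Lambda$. Hence $\Pr[E_3]\ge1/3$.

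The three events are independent. Assume that all hold. Let the clock have $n$ samples and the reservoir $m\le m^*$ samples. After subtracting $\alpha_2$, the gains are as follows.

| State | Gain minus $\alpha_2$ |
|---|---|
| wind | in $[6-3u/2,\ 23-u/2]$ |
| charge | in $[-1,1]$ |
| $(0,0,0)$ | at most $-14$ |
| best other passive state | $g_n(-k\Gamma)+Q_m$ |

While $u\le1$ and $m=1$, wind has value at least $4.5$ and every other entry is at most 4. So the run samples the clock until $u>1$.

Afterwards, the clock is sampled only if wind beats charge, which requires $u\le48$. Thus $u\in[1,49]$ for as long as $m\le m^*$. In this range $|2\Gamma S_n|\le8.5u\le ku/2$, and so
$$-g_n(-k\Gamma)=k^2u+2k\Gamma S_n\in[k^2/2,\ 74k^2].\tag{2}$$

If $m$ reaches $m^*$, the last entry of the table is at least $\Lambda-74k^2\ge0.26\Lambda>23$, so the gadget is not live. The run therefore stops with $m\le m^*$.

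When it stops, the best passive state is at least as good as charge, so it is not $(0,0,0)$. Resetting its clock coordinate to 0 gives a free state. By (2), $L\ge k^2/2\ge c\Lambda$. ∎

**All gadgets together.** Let $B$ be the largest total gain available to functions of types I and II on the warm-up samples of arm 1. It is a sum of $X$ independent copies of
$$\max\{g_1(-0.1),g_1(-0.6)\}=-0.2\xi-0.01+(-\xi-0.35)_+,$$
which has positive mean. Thus $\Pr[B>0]$ is positive for every $X$ and tends to 1 as $X\to\infty$. It is therefore at least an absolute constant. Assume $B>0$.

Until $f^*$ is selected, the best type I function has gain
$$B+\sum P+\max(A-P),$$
where the sum and maximum range over gadgets. While some gadget is live, this gain is positive, so $f^*$ is not selected. If a type I function is selected during this period, its active gadget is live and is in its best active state. Type II functions sample no gadget arms.

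Hence every gadget follows its isolated run. By part (a), $f^*$ is eventually selected. So there is a first round $\tau$ by which all isolated runs have stopped. Let $H=\sum L$.

Let $\sigma\ge\tau$ be the first round from $\tau$ on in which $f_\sigma$ is not of type II. Between $\tau$ and $\sigma$, only sinks and defaults are sampled. Therefore $G_\sigma(f_\sigma)\le B+\sum P$.

For each sink $z$, some type II function has gain $B+\sum P+H+g^z_{N_\sigma(z)}(\Gamma)$. It follows that
$$N_\sigma(z)\ge\nu_z:=\min\{n\ge0:g_n^z(\Gamma)\le-H\}.$$

The variables $B$ and $H$ and the sinks' tapes are mutually independent. The walk $g_n^z(\Gamma)$ has drift $-\Gamma^2$, so Wald's identity gives $\mathbb E[\nu_z\mid B,H]\ge H/\Gamma^2$. The expected number of samples of $z$ after the warm-up and before $f^*$ is first selected is thus at least
$$\Pr[B>0]\cdot\mathbb E\big[(H/\Gamma^2-1)_+\big]\ \ge\ \frac c{\Gamma^2}\,\mathbb E\big[H\mathbf 1\{H\ge1\}\big]\ \ge\ \frac{cXq\Lambda}{\Gamma^2},$$
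where the last step uses Lemma 3.

If $z$ belongs to context $x$, the expected number of rounds that select the policy raising $z$ is at least $1/p_x$ times this bound. Each such round costs at least $0.05$. Summing over sinks gives $\mathbb E[R(\infty)]\ge c\Phi$.

Finally, let $X=1$, and let $Z$ count the rounds after the warm-up and before $f^*$ is first selected. We have shown that $\mathbb EZ\ge c\Phi$. Appendix A.1 gives $Z\le K(1+2W/\Gamma^2)$, so $\mathbb E[Z^2]\le C\Phi^2$. The Paley–Zygmund inequality gives the last claim. ∎

**Remark.** For $X=1$, enlarge the class to all combinations of the per-arm values used above in which exactly one arm exceeds the default. If $f_t$ recommends $a\ne1$, resetting its values on arms 1 and $a$ to the truth gives another member of the class. Comparing the two gives $N_t(a)\le2(W_1+W_a)/\Gamma^2$. The expected regret on the larger class is therefore $O(K\Lambda/\Gamma^2)$.

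## B Infinite action sets: Proof of Theorem 2

### B.1 Upper bound: Proof of Theorem 2(a)

Write $R=R(T)$ and $\Delta(a)=1-f^*(a)$. Let $\mathcal U$ be the set of 2-Lipschitz functions $\mathcal A\to[-1,1]$, and define
$$\beta=1+\max_{t\le T}\ \sup_{u\in\mathcal U}\ \sum_{s<t}\big(4\xi_su(a_s)-u(a_s)^2\big).$$

**Lemma 4.** $(R/T)^{d+2}\le C\beta/T$.

*Proof.* Let $u=f_t-f^*$. The inequality $G_t(f_t)\ge0$ implies $\sum_{s<t}u(a_s)^2\le\beta$. Also, $u(a_t)=\Delta(a_t)$.

Fix $\varepsilon=2^{-j}$ and partition $\mathcal A$ into cubes of side $\varepsilon/4$. If $\Delta(a_t)\in(\varepsilon,2\varepsilon]$, then $u\ge\varepsilon/2$ on the cube containing $a_t$. This cube therefore has at most $4\beta/\varepsilon^2$ earlier samples. So there are at most $C\beta\varepsilon^{-d-2}$ such rounds.

Summing over scales gives $R\le C(\varepsilon_0T+\beta\varepsilon_0^{-d-1})$ for every $\varepsilon_0>0$. Take $\varepsilon_0=(\beta/T)^{1/(d+2)}$. ∎

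**Lemma 5.** Let $\lambda=\sqrt{6\ln T}$ and $V=2R+\lambda(T_0+2\sqrt T)$. With probability at least $1-2/T$, every $t\le T$ and every bounded $w:\mathcal A\to\mathbb R$ satisfy
$$\sum_{s<t}\xi_sw(a_s)\le V\|w\|_\infty.$$

*Proof.* Divide the rounds after the warm-up into consecutive *streaks*. A streak ends as soon as its average reward is at most 1.

We claim that the arm is constant within a streak. Suppose a streak starts in round $s$, and its first $n$ rounds play $a$ with average reward $\bar r>1$. Up to a constant, these rounds add $n(\bar r-f(a))^2$ to the loss of $f$. On $[0,1]$, this term is uniquely minimized at $f(a)=1$. The function $f_s$ minimizes both this term and the earlier loss. So every new minimizer has $f(a)=1$, and Greedy plays $a$ again.

With probability at least $1-2/T$, every interval $I\subseteq[T]$ satisfies $|\xi_I|\le\lambda\sqrt{|I|}$, where $\xi_I=\sum_{s\in I}\xi_s$. Assume this holds.

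A completed streak $I$ with regret $R_I$ has $\xi_I\le R_I$, and hence $|\xi_I|\le2R_I-\xi_I$. The streaks completed before round $t$ form an interval, so their values $|\xi_I|$ sum to at most $2R+\lambda\sqrt T$. The unfinished streak adds at most $\lambda\sqrt T$, and the warm-up adds at most $\lambda T_0$. ∎

We now bound $\beta$ by chaining. Let $\delta_j=2^{-j}$ and $j_0=\lfloor(\log_2T)/(d+2)\rfloor$. The set $\mathcal U$ has a sup-norm $\delta_j$-net of size at most $\exp(C\delta_j^{-d})$ (Kolmogorov and Tikhomirov, 1959). Let $u_j$ be a point of this net nearest to $u$. Then $\|u_j-u_{j-1}\|_\infty\le3\delta_j$.

Apply (1) to $u_{j_0}/4$, and to $u_j-u_{j-1}$ multiplied by $T^{-1/2}\delta_j^{-1-d/2}$. A union bound over the nets shows that, for all $u$, all $t\le T$ and all $j>j_0$,
$$\sum_{s<t}\big(4\xi_su_{j_0}(a_s)-\tfrac12u_{j_0}(a_s)^2\big)\le C\delta_{j_0}^{-d},\qquad \sum_{s<t}\xi_s(u_j-u_{j-1})(a_s)\le C\sqrt T\,\delta_j^{1-d/2},$$
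except with probability $\sum_{j\ge j_0}\exp(-\delta_j^{-d})=O(1/T)$.

Use $u^2\ge u_{j_0}^2/2-\delta_{j_0}^2$, and apply Lemma 5 to $u-u_J$. With probability $1-O(1/T)$, for all $J\ge j_0$,
$$\beta\le C\Big(T^{d/(d+2)}+\sqrt T\sum_{j_0<j\le J}\delta_j^{1-d/2}+\delta_JV\Big).\tag{3}$$

For $d=1$, letting $J\to\infty$ gives $\beta\le CT^{1/3}$. Lemma 4 then gives $R\le CT^{7/9}$.

For $d\ge2$, put $\varepsilon=T^{-1/(d^2+d+2)}$ and choose $J$ with $\delta_J\in(\varepsilon^{d+1}/2,\varepsilon^{d+1}]$. Comparing exponents shows that
$$J\ge j_0,\qquad T^{d/(d+2)}\le T\varepsilon^{d+2},\qquad \sqrt T\,\varepsilon^{(d+1)(1-d/2)}=T\varepsilon^{d+2}.$$
Either $R\le\lambda(T_0+2\sqrt T)$, or $V\le3R$. In the second case, (3) and Lemma 4 give
$$(R/T)^{d+2}\le C\varepsilon^{d+2}\ln T+C\varepsilon^{d+1}(R/T),$$
so $R\le C\varepsilon T(\ln T)^{1/(d+2)}$. In all dimensions, the exceptional event adds $O(1)$ to the expected regret. ∎

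### B.2 Traps

A *trap* of *depth* $\eta$ in a cube $I$ consists of

- a finite set $Y\subset I$;
- a 1-Lipschitz function $\mu:Y\to[1-\eta,1)$;
- a finite family $\mathcal R$ of 1-Lipschitz functions $Y\to[1-\eta,1]$, each equal to 1 at exactly one point.

Its *isolated run* is Greedy with arms $Y$, class $\mathcal R$, true means $\mu$ and no warm-up. Gains are measured relative to $\mu$. Since $\mu\notin\mathcal R$, the best gain can be negative.

Put $\psi(T)=T^{7/9}$ for $d=1$, and $\psi(T)=T^{\rho_d}/\ln T$ for $d\ge2$.

**Lemma 6.** Fix $d$, a cube $I$ of side $\ell$, and $\kappa>0$. There is $c=c(d,\ell,\kappa)>0$ and, for every large $T$, a trap in $I$ of depth $o(1)$ with the following property. For every $B\in[\kappa,3\kappa]$ and every tie-breaking rule, with probability at least $1/2$ the isolated run satisfies

1. $\max_{f\in\mathcal R}G_t(f)>-B$ for all $t\le T$;
2. $\sum_{t\le T/2}(1-\mu(a_t))\ge c\,\psi(T)$.

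*Proof for $d=1$.* Let $h=C_1T^{-1/3}$ and $\varepsilon=c_1T^{-2/9}$, with constants chosen below. In the left third of $I$, place $m=\lfloor\ell/(3h)\rfloor$ reservoirs at spacing $h$, with mean $1-h$. In the right third, place $M=\lfloor\ell/(3\varepsilon)\rfloor$ sinks at spacing $\varepsilon$, with mean $1-\varepsilon$.

The family $\mathcal R$ contains all functions obtained from $\mu$ in one of two ways:

- raise one reservoir to 1;
- raise one sink to 1 and lower any set of reservoirs by $h$.

These functions and $\mu$ are 1-Lipschitz for large $T$.

Let $\sigma\le\infty$ be the first round in which the best gain is at most $-B$. For reservoir $j$, let $\tau_j=\min\{n:g_n^j(h)\le-B\}$. Before $\sigma$, this reservoir is sampled only when $g^j(h)>-B$. So it receives at most $\tau_j$ samples before $\sigma$, and exactly $\tau_j$ if $\sigma<\infty$. We use three events.

*The reservoirs take little time.* Markov's inequality gives
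$$\Pr[\tau_j>n]\le e^{B/4}\,\mathbb Ee^{g_n(h)/4}=e^{B/4-nh^2/8}.$$
Thus $\mathbb E\sum_j\tau_j=O(h^{-3})$. For large $C_1$, we have $\sum_j\tau_j\le T/4$ with probability at least $3/4$.

*The reservoirs supply a large gain.* For $n=\lfloor\kappa/(4h^2)\rfloor$,
$$\Pr[\tau_j\le n]\ge\Pr[2hS_n\le-3\kappa]\ge p,$$
where $p>0$ depends only on $\kappa$. By independence, with probability $1-o(1)$ at least $pm/2$ reservoirs have $\tau_j\le n$. Each of them satisfies
$$g_{\tau_j}(-h)=-g_{\tau_j}(h)-2\tau_jh^2\ge\kappa/2.$$
So if $\sigma<\infty$, lowering these reservoirs gains at least $H:=pm\kappa/4$ in round $\sigma$.

*The sinks are slow to refute.* Apply (1) to the constant $-\varepsilon/2$. A given sink has $g_n(\varepsilon)\le-H$ for some $n\le H/(2\varepsilon^2)$ with probability at most $e^{-H/16}$. With probability $1-o(1)$, no sink does.

Assume all three events. If $\sigma<\infty$, every sink has $g(\varepsilon)\le-B-H$ in round $\sigma$. Therefore
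$$\sigma>\frac{MH}{2\varepsilon^2}=\Omega\Big(\frac1{h\varepsilon^3}\Big),$$
which exceeds $T$ for small $c_1$. This proves claim 1. At least $T/4-1$ of the first $T/2$ rounds then go to sinks, which proves claim 2. ∎

*Proof for $d\ge2$.* Let
$$\lambda=\ln T,\qquad \varepsilon=\lambda^{-1}T^{-1/(d^2+d+2)},\qquad h=\lambda^2\varepsilon^{d+1}.$$
Place $M=\lfloor\ell/(3\varepsilon)\rfloor^d$ cubes of side $\varepsilon$ in $I$, at mutual distance at least $2\varepsilon$. Each contains a *block* of $k=\lfloor\varepsilon/h\rfloor^d$ grid points at spacing $h$. Let $\mu\equiv1-\varepsilon$.

A function in $\mathcal R$ is specified by a block, a *peak* in that block, and any set of points outside the block. It equals 1 at the peak, $1-h$ on the rest of the block, $1-\varepsilon-h$ on the chosen set, and $1-\varepsilon$ elsewhere. For large $T$ we have $h\le\varepsilon$, so these functions are 1-Lipschitz.

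Note that $hM=\Theta(\lambda^2\varepsilon)$ and $Mk=\Theta(\lambda^{d^2-d}\cdot\lambda^2\varepsilon^2T)$. For large $T$, therefore,
$$k\ge40\lambda^2,\quad h(M/2-1)\ge240\lambda\varepsilon,\quad Mk\ge512\lambda^2\varepsilon^2T,\quad 240\varepsilon\lambda^3<\kappa.\tag{4}$$
Every round costs $\varepsilon$, so claim 2 always holds. We prove claim 1 in four steps.

*Step 1: dynamics within a block.* The *deficit* of a point with $n$ samples is $D=n(\varepsilon-h/2)-S_n$. In these terms,
$$g_n(y)=-2yD+ny(2\varepsilon-h-y).$$
This gives
$$g_n(\varepsilon)-g_n(\varepsilon-h)=-2hD,\qquad g_n(-h)=2h(D-\varepsilon n),\qquad \min\{g_n(\varepsilon),g_n(\varepsilon-h)\}\ge-2\varepsilon D_+.\tag{5}$$
By the first identity, Greedy always samples a point whose deficit is smallest in its block.

The *level* $\omega\ge0$ of a block is the largest value that its minimum deficit has taken so far. Two facts hold at all times.

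- A point is sampled only when its deficit is at most $\omega$.
- At most one point of the block has deficit below $\omega$.

The second follows by induction. If one point is below $\omega$, it is the next point sampled in that block. If $\omega$ increases, no point is below its new value.

*Step 2: a good event.* In each block, assign the $i$-th tape to the $i$-th distinct point sampled. This leaves the law of the run unchanged.

For $w\in\{1,2,4,\dots\}$, call a tape *$w$-fast* if $S_{w^2}<-w$. This has probability greater than $0.15$. Let $E$ be the event that

- on every tape and for every $n\le T$, the $n$-th entry has absolute value at most $\lambda$, and $|S_n|\le\lambda\sqrt n$;
- in every block, for every power of two $w\le T$ and every $l\le k$, at least $l/10-\lambda^2$ of the first $l$ tapes are $w$-fast.

The second condition is vacuous for $l\le10\lambda^2$. Gaussian tails and Hoeffding's inequality give $\Pr[E]\ge1-\mathrm{poly}(T)\,e^{-\lambda^2/20}=1-o(1)$. Assume $E$ and fix a round $t\le T$.

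*Step 3: evidence against a block supplies gain to the others.* For a block whose points have deficits $D_i$ and sample counts $n_i$, let
$$P=\sum_i(D_i)_+,\qquad Q=\sum_i(D_i-\varepsilon n_i)_+.$$
Call the block *light* if it has at most $2T/M$ samples. We claim that every light block satisfies
$$P\le240\lambda Q+120\lambda^3.\tag{6}$$

Let $w$ be the smallest power of two that is at least $\max(1,\omega)$. We first show that $w\le1/(4\varepsilon)$. Otherwise $\omega>1/(8\varepsilon)$, so every point of the block has at some time had deficit above $1/(8\varepsilon)$. Since $D\le\varepsilon n+\lambda\sqrt n$, this takes more than $(16\lambda\varepsilon)^{-2}$ samples per point. By (4), the block would not be light.

Let $l$ be the number of points sampled so far in the block. By Step 1, each deficit is at most $\omega+\varepsilon+\lambda\le3\lambda w$. Hence $P\le3\lambda wl$.

If $l<40\lambda^2$, some point is unsampled. Then $\omega=0$ and $w=1$, so (6) holds.

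Suppose $l\ge40\lambda^2$. A point with a $w$-fast tape has at most $w^2$ samples, because after $w^2$ samples its deficit exceeds $w\ge\omega$. If $w=1$, each sampled point with a 1-fast tape has exactly one sample and deficit above 1. If $w\ge2$, all points but at most one have deficit at least $\omega>w/2$.

In either case, all but at most one of the sampled $w$-fast points satisfy
$$D_i-\varepsilon n_i\ge w/2-\varepsilon w^2\ge w/4.$$
Thus $Q\ge\frac w4(l/10-\lambda^2-1)\ge wl/80$, which proves (6).

*Step 4: some function keeps a high gain.* At least $M/2$ blocks are light. Among them, choose a block $j$ with the smallest value $Q_j$. Consider a function with a peak in block $j$ that lowers exactly those outside points with $D_i>\varepsilon n_i$. By (4), (5) and (6), its gain is at least
$$-2\varepsilon P_j+2h\sum_{j'\ne j}Q_{j'}\ \ge\ \big(2h(M/2-1)-480\lambda\varepsilon\big)Q_j-240\varepsilon\lambda^3\ >\ -\kappa.$$
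This proves claim 1. ∎

### B.3 Lower bounds: Proof of Theorem 2(b,c)

We extend a 1-Lipschitz function $\varphi$ from a compact set to $\mathcal A$ by the standard formula
$$a\mapsto\max\Big\{0,\ \max_y\big(\varphi(y)-\|a-y\|_\infty\big)\Big\}.$$
If $\varphi$ takes values in $[0,1]$, so does the extension. The extension is 1-Lipschitz, and it equals 1 only where $\varphi$ does.

**Part (c).** For $i\ge1$, let $I_i=[4^{-i},2\cdot4^{-i}]^d$. Take a trap $(Y_i,\mu_i,\mathcal R_i)$ in $I_i$ from Lemma 6, with $\kappa=4^{-i}$, depth at most $4^{-i}/2$, and a horizon $T_i$ chosen inductively below.

Let $a_0=(1,\dots,1)$. The class consists of the extensions of the following functions.

- The true function $f^*$ equals 1 at the origin, $3/4$ at $a_0$, and $\mu_j$ on every $Y_j$.
- For each $i$ and each $\varphi\in\mathcal R_i$, a *rival of scale $i$* equals $3/4-4^{-i}$ at $a_0$, $\mu_j$ on $Y_j$ for $j<i$, and $\varphi$ on $Y_i$.

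The cube $I_i$ is at distance at least $4^{-i}/2$ from later cubes and from the origin. It is at distance at least $1/2$ from $a_0$. So these functions are 1-Lipschitz and form a known-value class. There are finitely many rivals of scale $i$, all within $O(4^{-i})$ of $f^*$ in sup norm, so the class is compact.

The warm-up is one sample of $a_0$, with noise $-\zeta$. Condition on $\zeta\in[1,2]$, an event of constant probability. On this sample, rivals of scale $i$ gain $B_i=2\zeta4^{-i}-16^{-i}>0$, and
$$B_i-B_{i+1}\in[4^{-i},\,3\cdot4^{-i}].$$

Fix $i$. Let $\sigma$ be the first round after the warm-up in which Greedy does not select a rival of scale at most $i$. Until then, it samples only $Y_1\cup\dots\cup Y_i$. Up to and including round $\sigma$, the gains are as follows.

- The function $f^*$ and all rivals of scale above $i$ have gain at most $B_{i+1}$.
- A rival of scale $i$ has gain $B_i$ plus the gain of $\varphi$ on the samples from $Y_i$.

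Hence the rounds before $\sigma$ that select scale $i$ form the beginning of an isolated run of trap $i$. The noise in other rounds is independent and affects only the tie-breaking in this run.

Apply Lemma 6 with $B=B_i-B_{i+1}$. With probability at least $1/2$ both of its claims hold, and claim 1 implies $\sigma>T_i$.

By Lemma 1, the expected number of rounds that select scales below $i$ is bounded by a number depending only on the first $i-1$ traps. Choose $T_i$ so large that these rounds number at most $T_i/2-1$ with conditional probability at least $3/4$. Then, with conditional probability at least $1/4$, Lemma 6's claims hold and at least $T_i/2$ of the first $T_i$ rounds select scale $i$.

Claim 2 now gives $\mathbb E[R(T_i)]\ge c_i\psi(T_i)$, where $c_i>0$ does not depend on $T_i$. For large enough $T_i>T_{i-1}$, this exceeds $T_i^{\rho_d}/\ln^2T_i$.

**Part (b).** Use only the first scale, with horizon $T$ and $\kappa=1/3$. The class is now finite, and the rivals compete only with $f^*$. Apply Lemma 6 with $B=B_1\in[7/16,15/16]$. With constant probability, $f^*$ is not selected by round $T$ and the regret is at least $c\,\psi(T)$. ∎

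## C Probability of failure: Proof of Theorem 3

### C.1 Lower bound: Proof of Theorem 3(a)

**Lemma 7.** For $\gamma\in(0,1]$, a standard Gaussian walk satisfies $\Pr[\,|S_n|\le\gamma n\text{ for all }n\,]\ge e^{-C/\gamma}$.

*Proof.* Split the increments into consecutive groups of sizes $m=1,2,4,\dots$. It suffices that the partial sums within each group stay in $[-w,w]$, where $w=\gamma m/2$. These events are independent.

If $w\le1$, a step from any point of $[-w,w]$ stays in that interval with probability at least $w/10$. The group's event then has probability at least $(w/10)^m$.

If $w>1$, its probability is at least that of a Brownian motion $Z$ staying in $(-w,w)$ until time $m$. This is at least $\exp(-\pi^2m/(8w^2))$, by optional stopping for the martingale $e^{\pi^2s/(8w^2)}\cos(\pi Z_s/(2w))$.

The negative logarithm of the product is therefore at most
$$\sum_{m\le2/\gamma}m\ln\frac{20}{\gamma m}+\sum_{m>2/\gamma}\frac{\pi^2}{2\gamma^2m}=O(1/\gamma),$$
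where both sums range over powers of two. ∎

Following SXZ, we impose two requirements.

- For each pair outside the decoy policy, the warm-up sample is within $\Gamma/3$ of the decoy's value. This has probability at least $c\Gamma$ per pair.
- For each pair on the decoy policy, $|S_n|\le\Gamma n/3$ for all $n$. By Lemma 7, this has probability at least $e^{-C/\Gamma}$ per pair.

All these events are independent, so they hold together with probability at least $e^{-C\Psi}$. On their intersection, induction on the round shows that every empirical mean stays within $\Gamma/3$ of the decoy's value. By the function-gap, the decoy is always the unique least-squares fit. ∎

### C.2 Upper bound: Proof of Theorem 3(b)

**The instance.** Let $\varphi_0(1)=1/2$ and $\varphi_0(b)=1/2-\Gamma/2$ for $b\ge2$. Let $\mathcal G$ consist of $\varphi_0$ and all vectors $\varphi_0+y$ such that $y_a=2\Gamma$ for one arm $a\ge2$ and $y_b\in\{-\Gamma,0,\Gamma\}$ for all $b\ne a$. Such a vector has unique best arm $a$.

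Set $f^*(x,\cdot)=(1/2,1,0,\dots,0)$ for every $x$, and $\mathcal F=\{f^*\}\cup\mathcal G^{\mathcal X}$. The only decoy equals $\varphi_0$ in every context, and its function-gap is $\Gamma$.

By Lemma 1, every function other than $f^*$ and the decoy is selected finitely often almost surely. So, up to a null event, failure requires that the decoy be selected infinitely often, and hence that arm 1 be played infinitely often in every context. Whenever arm 1 is played in context $x$ after the warm-up, $\varphi_0$ minimizes that context's loss over $\mathcal G$.

**A necessary condition.** Fix a context $x$. Let $U_b(n)$ be the sum of the first $n$ rewards of arm $b$, minus $n\varphi_0(b)$. Suppose $\varphi_0$ is a minimizer at sample counts $N_1,\dots,N_K$. Write
$$e_b=\big(|U_b(N_b)|-\Gamma N_b/2\big)_+,\qquad \bar N=\frac1{K-1}\sum_{b\ge2}N_b.$$
Comparing $\varphi_0$ with the best vector that raises arm $a\ge2$ gives
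$$4\Gamma U_a(N_a)-4\Gamma^2N_a+2\Gamma\sum_{b\ne a}e_b\le0.$$
Hence $\sum_be_b\le3e_a+3\Gamma N_a$. Averaging over the $K-1\ge5$ choices of $a$ gives $\sum_be_b\le7.5\,\Gamma\bar N$. In particular,
$$|U_b(N_b)|\le\Gamma(N_b+8\bar N)\qquad\text{for all }b\in[K].\tag{7}$$

Call a vector $N=(N_2,\dots,N_K)$ of positive integers *admissible* if (7) holds for all $b\ge2$. Let $F_x$ be the event that, for every $n\ge1$, some admissible $N$ satisfies $|U_1(n)|\le\Gamma(n+8\bar N)$. Failure implies $\bigcap_xF_x$. The events $F_x$ are independent, because they concern disjoint sets of tapes.

**Its probability.** Write $|N|=(K-1)\bar N$. Admissibility confines $(U_b(N_b))_{b\ge2}$ to a box. By the AM–GM inequality, the volume of this box is at most
$$(18\Gamma\bar N)^{K-1}\le(720\Gamma)^{K-1}e^{|N|/40}.$$
The coordinates are independent Gaussians with variances $N_b$ and means $N_b\theta_b$, where $0.4\le|\theta_b|\le1$. For $\Gamma\le1/300$, their joint density on the box is at most
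$$\exp(-0.08|N|+9\Gamma|N|)\le e^{-|N|/20}.$$
Summing over $N$ shows that, for small $\Gamma_0$ and every $M\ge0$,
$$\Pr[\text{some admissible }N\text{ has }|N|\ge M]\le e^{-M/80}(57600\,\Gamma)^{K-1}\le e^{-M/80}\,\Gamma^{(K-1)/2}.$$
Taking $M=0$ gives $\Pr[F_x]\le\Gamma^{(K-1)/2}$.

Now take $M=\lfloor1/(20\Gamma)\rfloor$. If $F_x$ holds and every admissible $N$ has $|N|<M$, then $|U_1(n)|\le1/2$ for all $n\le M$. Each step of this walk lands in $[-1/2,1/2]$ with conditional probability below $1/2$. Hence
$$\Pr[F_x]\le e^{-M/80}+2^{-M}.$$

For small $\Gamma_0$, the geometric mean of the two bounds on $\Pr[F_x]$ is at most $\exp\big(-c(1/\Gamma+K\ln(1/\Gamma))\big)$. Multiplying over contexts completes the proof. ∎
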